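\documentclass[11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Large dimensional rank correlation matrices: A central limit theorem for general coefficients and its applications}
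\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matrix of pairwise rank correlations of $p$ independent features when $p$ is comparable to the sample size $n$. Central limit theorems for its linear spectral statistics have so far been proved one coefficient at a time. We prove such a theorem for every symmetric centered coefficient that changes by $O(1/n)$, in each $L^q$, when two randomly chosen ranks are exchanged. The mean and covariance are explicit, the test functions need only be smooth, and several coefficients can be treated jointly. The theorems of Chen and Wang [arXiv:2411.15861] for Spearman's and the improved Spearman's matrices are special cases. The result also covers rank U-statistics of any order, including degenerate ones such as Hoeffding's $D$. As an application we obtain the null distributions of log-determinant tests of independence.
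\end{abstract}

\section{Introduction}
Many tests of independence among $p$ features are linear spectral statistics (LSS) of a correlation matrix, that is, sums $\sum_i f(\lambda_i)$ over its eigenvalues. Rank correlations are attractive here, because their null distribution does not depend on the margins. We consider $n$ observations in the regime
\begin{align}\label{regime}
n\to\infty,\qquad p/n\to y\in(0,\infty).
\end{align}
For sample covariance matrices the central limit theorem (CLT) for LSS in this regime is due to \citet{BS04}. \citet{NY16} allowed smooth test functions, and \citet{YZ26} recently gave general conditions in terms of quadratic forms of the sample vectors.

For rank correlations, limiting spectral distributions are known in many cases. \citet{BZ08} treated Spearman's matrix, \citet{BLR17} treated Kendall's, and \citet{BE25} treated a family of U-statistics generalizing Kendall's. These limits are affine images of the Mar\v{c}enko--Pastur (MP) law. \citet{DHY25,DHY26} found semicircle limits for Chatterjee's symmetrized coefficient and for a class of degenerate U-statistics, which contains Hoeffding's $D$, Blum--Kiefer--Rosenblatt's $R$ and Bergsma--Dassios' $\tau^*$.

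Less is known about fluctuations. \citet{BLPZ15} proved the CLT for polynomial LSS of Spearman's matrix, and \citet{LWL21} proved a CLT for Kendall's matrix. \citet{DHY25} treated traces of powers of two symmetrizations of Chatterjee's matrix, centered at their expectations. Our starting point is the work of \citet{CW24}. They proved the CLT for analytic LSS of Spearman's matrix and transferred it to the improved Spearman's matrix of \citet{H48}, a U-statistic of order three. They left general U-statistics as a problem for future work. Each of these proofs uses the formula of the coefficient at hand.

In this paper we replace the formula by a single stability condition. Our contributions are the following.
\begin{enumerate}
\item We prove a joint CLT for smooth LSS of all stable rank correlation matrices, with explicit mean and covariance. We also show that no eigenvalues stay away from the support of the deterministic approximation. The matrix need not be positive semidefinite, and its entries need not be U-statistics or asymptotically normal.
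\item We extend the theorem of \citet{CW24} from Spearman's scores to general scores, and from analytic to smooth test functions.
\item We solve their problem for rank U-statistics of every fixed order. In the degenerate case the mean and covariance contain a fourth cumulant term that is absent for Spearman's and Kendall's matrices. To our knowledge, no CLT for general LSS was known for $D$, $R$ or $\tau^*$.
\end{enumerate}

We regard the matrix as a kernel matrix on the symmetric group, in analogy with the inner-product kernel matrices of \citet{CS13}. Traces of powers are analyzed through the fact that this group has almost no small representations, an idea taken from the theory of quasirandom groups \citep{G08}. To pass from polynomials to smooth functions we prove a fourth moment inequality for random translates of a stable function (Lemma \ref{lem:24}). It takes the place of the usual estimates for quadratic forms.

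Section 2 collects preliminaries, and Section 3 states the results. Section 4 applies them to testing, and Section 5 discusses their scope. The proofs are in Section 6 and the Appendix.

\section{Preliminary results in RMT}
Let $B$ be analytic on $\mC\setminus\mR$, with $|B(z)|\le C|\Im z|^{-r}$ on bounded sets. For $f\in C_c^\infty(\mR)$ put
\begin{align}\label{pair}
\langle B,f\rangle=\lim_{\eta\downarrow0}\frac1{2\pi i}\int f(x)\{B(x+i\eta)-B(x-i\eta)\}\,dx
=\frac1\pi\int_{\mC}\bar\partial\tilde f(z)B(z)\,d^2z .
\end{align}
Here $\tilde f$ is a compactly supported almost analytic extension of $f$. For $f$ supported in a fixed interval it can be chosen with $|\bar\partial\tilde f(z)|\le C\|f\|_{C^{r+1}}|\Im z|^r$; see \citet[Section 3.1]{Ho90}. If $B(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$, then $\langle B,f\rangle=\int f\,d\mu$. If $B$ is analytic off a compact set $I\subset\mR$, then $\langle B,f\rangle$ depends only on $f$ near $I$. It equals $-(2\pi i)^{-1}\oint fB\,dz$ when $f$ is analytic near $I$. For functions of two variables we apply \eqref{pair} in each variable.

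Let $\nu$ be a finite measure on $[-L,L]$. There is a compactly supported probability measure $\mu$ with free cumulants $\kappa_1=0$ and $\kappa_l=\int t^{l-2}d\nu(t)$, $l\ge2$ \citep[Lecture 13]{NS06}. Its Stieltjes transform $m=m(z)$ satisfies
\begin{align}\label{eq:m}
-\frac1m=z+\int\frac{m}{1+tm}\,d\nu(t)
\end{align}
near infinity, and hence on $\mC\setminus\mR$. For $\nu=y\delta_y$, the measure $\mu$ is the MP law $F_y$ shifted by $-1$. For $\nu=\varsigma^2\delta_0$ it is the semicircle law on $[-2\varsigma,2\varsigma]$.

\begin{lem}\label{lem:m}
(i) $\supp\mu\subset[-L-2\sqrt{\kappa_2},\,L+2\sqrt{\kappa_2}]$.

(ii) For $z\in\mC^+$, equation \eqref{eq:m} has only one solution in $\mC^+$.

(iii) Suppose $\nu$ has finite support. The functions $m/(1+tm)$, $t\in\supp\nu$, are analytic off $\supp\mu$, and there
\begin{align}\label{ward}
1-\int\Big|\frac{m}{1+tm}\Big|^2d\nu(t)=\frac{|m|^2}{\int|\lambda-z|^{-2}d\mu(\lambda)}>0 .
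\end{align}
\end{lem}
\begin{proof}
Moments are polynomials in the free cumulants with nonnegative coefficients, and $|\kappa_l|\le\kappa_2L^{l-2}$. So the moments of $\mu$ are dominated by those of the centered and scaled MP (or semicircle) law belonging to $\kappa_2\delta_L$. This gives (i).

Taking imaginary parts in \eqref{eq:m} gives \eqref{ward} for nonreal $z$. It also shows that the integral on the left of \eqref{ward} is less than one for any solution in $\mC^+$. Two distinct solutions would satisfy $\int m_1m_2(1+tm_1)^{-1}(1+tm_2)^{-1}d\nu=1$, contradicting the Cauchy--Schwarz inequality. This gives (ii). Finally, \eqref{ward} for nonreal $z$ excludes poles of $m/(1+tm)$ off $\supp\mu$, and \eqref{eq:m} excludes zeros of $m$. Part (iii) follows by continuity.
\end{proof}

\section{Main result}
Throughout, \eqref{regime} holds, and the data are $n$ i.i.d.\ vectors in $\mR^p$ whose coordinates are independent and have continuous distribution functions. The ranks of the $j$th feature form a permutation $\pi_j\in\Sn$, and $\pi_1,\dots,\pi_p$ are independent and uniform. A function of $(\pi_i,\pi_j)$ that does not depend on the labelling of the observations has the form $\varphi(\pi_i\pi_j^{-1})$. We study the $p\times p$ matrix
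\begin{align*}
W=W_\varphi,\qquad W_{ij}=\varphi(\pi_i\pi_j^{-1})\quad(i\ne j),\qquad W_{ii}=0 .
\end{align*}
The usual correlation matrix is $I+W$.

\subsection{General rank correlation matrices}
Let $\sigma$ be a uniform permutation and $\tau$ an independent uniform transposition. For a function $g$ on $\Sn$ put $\nabla g=g(\sigma\tau)-g(\sigma)$. We identify $g$ with the random variable $g(\sigma)$, and write $\|\cdot\|_q$ for $L^q$ norms. We call $g$ symmetric if $g(\sigma^{-1})=g(\sigma)$ for all $\sigma$.

\begin{defn}
A sequence $\varphi=\varphi_n:\Sn\to\mR$ is a \emph{stable coefficient} if it is symmetric, $\E\varphi=0$, and
\begin{align}\label{stable}
\sup_n\ n\|\nabla\varphi\|_q<\infty\qquad\text{for every }q<\infty .
\end{align}
\end{defn}

Define convolution by $(g*h)(\sigma)=\E_\pi g(\sigma\pi^{-1})h(\pi)$, and let $T_gh=g*h$. The operator $T=T_\varphi$ is self-adjoint on $L^2(\Sn)$. Let
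\begin{align*}
\nu_n=\frac1p\sum_t t^2\delta_t,\qquad\text{so that}\qquad \int u\,d\nu_n=p\,\E[\varphi\cdot u(pT)\varphi],
\end{align*}
where $t$ runs over the eigenvalues of $pT$ with multiplicity. Let $\mu_n$ and $m_n$ correspond to $\nu_n$ through \eqref{eq:m}. Equivalently, $\mu_n$ has mean zero and free cumulants
\begin{align*}
\kappa_l=p^{l-1}\tr T^l=p^{l-1}\E(W_{12}W_{23}\cdots W_{l1}),\qquad l\ge2,
\end{align*}
the last expression being valid for $l\le p$. By Lemma \ref{lem:basic}, $\kappa_2$ and $\|pT\|$ are bounded. Hence all $\mu_n$ are supported in one compact interval.

The fluctuations are described by a single function on $\Sn$,
\begin{align*}
\xi_z=\sqrt p\;m_n(z)\,\{1+m_n(z)pT\}^{-1}\varphi,\qquad z\notin\supp\mu_n .
\end{align*}
For two stable coefficients $\varphi,\varphi'$, possibly equal, with functions $\xi,\xi'$, put
\begin{gather}
\gamma_2(z_1,z_2)=\E\,\xi_{z_1}\xi'_{z_2},\qquad
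\gamma_4(z_1,z_2)=\cov\big(\xi_{z_1}^2,(\xi'_{z_2})^2\big)-2\gamma_2(z_1,z_2)^2,\notag\\
S(z_1,z_2)=-2\log(1-\gamma_2)-2\gamma_2+\tfrac12\gamma_4 .\label{S}
\end{gather}
Covariances here are bilinear, so $\gamma_4$ is a joint fourth cumulant. For $\varphi=\varphi'$ put
\begin{align}\label{M}
M(z)=\tfrac12\log\{1-\gamma_2(z,z)\}+\gamma_2(z,z)-\tfrac14\gamma_4(z,z).
\end{align}
By \eqref{ward} we have $\|\xi_z\|_2<1$, so $M$ and $S$ are analytic off the supports. Define
\begin{gather*}
\cN(f)=\tr f(W)-p\int f\,d\mu_n,\\
\cM(f)=\langle-\partial_zM,f\rangle,\qquad \cV(f,g)=\langle\partial_{z_1}\partial_{z_2}S,f\otimes g\rangle .
\end{gather*}

\begin{thm}\label{thm:main}
Let $\varphi^{(1)},\dots,\varphi^{(k)}$ be stable coefficients, not necessarily distinct. For each $j$, let $I_j$ be a compact set containing $\supp\mu_n^{(j)}$ for all large $n$, and let $f_j$ be real and $C^\infty$ on an open set $O_j\supset I_j$.

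(i) With probability tending to one, all eigenvalues of $W^{(j)}$ lie in $O_j$.

(ii) Let $\cN_j=\cN(f_j)$, $\cM_j=\cM(f_j)$ and $\cV_{jl}=\cV(f_j,f_l)$ be formed with the corresponding coefficients. Then $\cM_j$ and $\cV_{jl}$ are bounded in $n$, and for every $t\in\mR^k$,
\begin{align*}
\E\exp\Big(i\sum_jt_j\cN_j\Big)-\exp\Big(i\sum_jt_j\cM_j-\frac12\sum_{j,l}t_jt_l\cV_{jl}\Big)\to0 .
\end{align*}
In particular, $(\cN_1,\dots,\cN_k)$ converges to a Gaussian vector whenever the $\cM_j$ and $\cV_{jl}$ converge.
\end{thm}

On the exceptional event in (i), $\cN_j$ may be defined arbitrarily. As in \citet{NY16}, we use a Gaussian approximation that depends on $n$, so that no convergence of $\varphi_n$ has to be assumed.

\begin{remark}
Let $\varphi=\varphi'$ and write $m_j=m_n(z_j)$. Equation \eqref{eq:m} gives
\begin{align}\label{g2}
\gamma_2=\int\frac{m_1m_2\,d\nu_n(t)}{(1+tm_1)(1+tm_2)}=1-\frac{m_1m_2(z_1-z_2)}{m_1-m_2},
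\end{align}
and therefore
\begin{align*}
\partial_{z_1}\partial_{z_2}S=\frac{2m_1'm_2'}{(m_1-m_2)^2}-\frac2{(z_1-z_2)^2}+\partial_{z_1}\partial_{z_2}\big(\tfrac12\gamma_4-2\gamma_2\big).
\end{align*}
The first two terms have the form found by \citet{BS04}.
\end{remark}

\subsection{Spearman's matrix and other linear coefficients}
A function is \emph{linear} if it has the form $\ell_A(\sigma)=\sum_aA_{a,\sigma(a)}$, where the $n\times n$ matrix $A$ has zero row and column sums. Let $g_\lin$ be the orthogonal projection of $g$ onto the linear functions. Put $y_n^*=p/(n-1)$.

\begin{thm}\label{thm:lin}
(i) Let $\varphi$ be stable with $n\|\varphi-\varphi_\lin\|_2^2\to0$, and suppose $\nu_n\to\nu$ weakly. Then $\cM$ and $\cV$ converge. The limits are given by \eqref{S}--\eqref{g2} with $\nu$ in place of $\nu_n$ and with $\gamma_4=0$.

(ii) If $A$ is symmetric and $\sup_nn^{-2}\sum_{a,b}|nA_{ab}|^q<\infty$ for every $q$, then $\ell_A$ is stable. In this case $\nu_n=y_n^*\sum_j\alpha_j^2\delta_{y_n^*\alpha_j}$, where the $\alpha_j$ are the eigenvalues of $A$.

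(iii) In particular, let $\varphi(\sigma)=n^{-1}\sum_aJ_aJ_{\sigma(a)}$, where the scores satisfy
\begin{align}\label{scores}
\sum_aJ_a=0,\qquad \sum_aJ_a^2=n,\qquad \sup_n\frac1n\sum_a|J_a|^q<\infty\quad\text{for every }q.
\end{align}
Let $f$ range over finitely many functions that are smooth near $\supp F_y$. The statistics $\tr f(I+W)-p\int f\,dF_{y_n^*}$ have a joint Gaussian limit, which does not depend on the scores.
\end{thm}

\begin{remark}
In (iii), let $\underline s=ym$. Then $\gamma_2=\underline s_1\underline s_2/\{y(1+\underline s_1)(1+\underline s_2)\}$. In the variable $(z+1)/y$, the derivatives of \eqref{S} and \eqref{M} give the covariance kernel and the first two mean terms of \citet{CW24}. As they observe, their third mean term accounts for centering at $F_{p/n}$ rather than $F_{y_n^*}$. Their Theorem 3.2 is thus the case of Spearman's scores and analytic $f$.

Their Theorem 3.3 follows too. Let $\rho$ and $K$ be Spearman's and Kendall's coefficients. The classical projection formulas are $K_\lin=2(n+1)\rho/(3n)$ and $\|K-K_\lin\|_2=O(1/n)$. The improved coefficient is therefore
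\begin{align*}
\frac{(n+1)\rho-3K}{n-2}=\Big(1+\frac1n\Big)\rho-\frac{3(K-K_\lin)}{n-2}.
\end{align*}
The matrix of the last term has Frobenius norm $O_P(1/n)$, and hence trace norm $o_P(1)$. The first term is stable, and its factor $1+1/n$ shifts the mean by $y\int(x-1)f'(x)\,dF_y(x)$.
\end{remark}

\subsection{U-statistics of arbitrary order}
Fix $d\ge2$. Let $h:(\mR^2)^d\to\mR$ be a symmetric kernel that depends only on the coordinatewise ranks of its $d$ arguments. Assume that $h$ is unchanged when the two coordinates are interchanged, and that it has mean zero under independence. Its U-statistic $U$ is a symmetric centered function on $\Sn$. Let $h_1,\dots,h_d$ be the canonical Hoeffding projections of $h$ under the uniform law on $[0,1]^2$.

\begin{thm}\label{thm:U}
(i) The coefficient $\varphi=U$ satisfies the conditions of Theorem \ref{thm:lin}(i), with $\nu=y\sum_j\alpha_j^2\delta_{y\alpha_j}$. Here the $\alpha_j$ are the eigenvalues of the kernel $d\cdot h_1(u,v)$ on $L^2[0,1]$.

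(ii) If $h_1=0$, then $\varphi=\sqrt n\,U$ is stable. Let $\beta_j$ be the eigenvalues of the kernel $\binom d2h_2$ on $L^2([0,1]^2)$, and put $\varsigma^2=2y\sum_j\beta_j^2$. Theorem \ref{thm:main} applies with any open set containing $[-2\varsigma,2\varsigma]$. Moreover $\cM$ and $\cV$ converge, with limits given by \eqref{S}, \eqref{M} and
\begin{align*}
\gamma_2=\varsigma^2m(z_1)m(z_2),\qquad \gamma_4=48y^2\Big(\sum_j\beta_j^4\Big)m(z_1)^2m(z_2)^2,
\end{align*}
where $m$ is the Stieltjes transform of the semicircle law with variance $\varsigma^2$.
\end{thm}

\section{Application}
Theorem \ref{thm:main} calibrates a test of mutual independence for any stable coefficient and any smooth loss. The quantities $\mu_n$, $\cM$ and $\cV$ depend only on $\varphi$, $n$ and $p$, so nothing has to be estimated from the data. Condition \eqref{stable} is usually immediate.
\begin{itemize}
\item The standardized van der Waerden, Savage and median scores satisfy \eqref{scores}.
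\item Spearman's footrule $1-3\sum_a|\sigma(a)-a|/(n^2-1)$ and Gini's gamma are linear with $\max|A_{ab}|=O(1/n)$.
\item Chatterjee's coefficient $c(\sigma)=1-3\sum_a|\sigma(a+1)-\sigma(a)|/(n^2-1)$ changes by $O(1/n)$ under every transposition. So the average of $c(\sigma)$ and $c(\sigma^{-1})$ is stable, and so is their maximum after centering.
\item The $L^1$ and supremum distances between the empirical copula and the independence copula also change by $O(1/n)$. They are stable after centering.
\end{itemize}
We give the formulas for Stein's loss and for a ridge version of it.

\begin{thm}\label{thm:log}
(i) For scores satisfying \eqref{scores} and $y<1$,
\begin{multline*}
\log\det(I+W)+(n-1-p)\log(1-y_n^*)+p\\
\tod N\big(\tfrac12\log(1-y)+y,\ -2\log(1-y)-2y\big).
\end{multline*}
(ii) Let $\varphi=\sqrt n\,U$, where $U$ is $D$, $R$ or $\tau^*$. For $z<-2\varsigma$ put $\theta=\varsigma^2m(z)^2$. Then
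\begin{multline*}
\log\det(W-zI)-p\int\log(\lambda-z)\,d\mu_n(\lambda)\\
\tod N\Big(\tfrac12\log(1-\theta)+\theta-\tfrac{108}{49}\theta^2,\ -2\log(1-\theta)-2\theta+\tfrac{216}{49}\theta^2\Big).
\end{multline*}
\end{thm}
Rejecting when the statistic falls below the lower $\alpha$-quantile of its limit gives a test of asymptotic level $\alpha$.

\section{Discussion}
A stable coefficient enters the CLT through only two objects, the measure $\nu_n$ and the fourth cumulant of $\xi_z$. The latter vanishes for asymptotically linear coefficients, but not for $D$, $R$ and $\tau^*$.

The theorem concerns the null hypothesis with continuous margins, and we make no claim about power. Since $\varphi$ must be symmetric, the singular values of Chatterjee's unsymmetrized matrix, also studied by \citet{DHY25}, are not covered. The proof uses a fixed finite number of derivatives of $f$, which we have not tried to minimize.

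\section{Proof}
\subsection{Outline and proof of Theorem \ref{thm:main}}
The proof rests on two lemmas. The first identifies the limit for polynomials. We state it in terms of the formal power series
\begin{align*}
L(x)=\log\det(I-xW)=-\sum_{l\ge2}\frac{x^l}{l}\tr W^l .
\end{align*}
\begin{lem}\label{lem:poly}
For stable coefficients, all joint cumulants of order at least three of traces of fixed powers tend to zero. Moreover, coefficient by coefficient,
\begin{align}
\cov\big(L_\varphi(x_1),L_{\varphi'}(x_2)\big)&=S(1/x_1,1/x_2)+o(1),\label{polycov}\\
\E L(x)&=p\int\log(1-x\lambda)\,d\mu_n(\lambda)+M(1/x)+o(1).\label{polymean}
\end{align}
\end{lem}
The second is a bound that is uniform in $n$. For $z$ in a bounded set and $\eta=|\Im z|>0$, write $X\lesssim Y$ if $X\le C\eta^{-r}Y$, where $r$ is an absolute constant and $C$ does not depend on $n$ or $z$.
\begin{lem}\label{lem:res}
For a stable coefficient, $\|\tr(W-z)^{-1}-p\,m_n(z)\|_2\lesssim1$.
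\end{lem}

We deduce the theorem. On bounded sets $|m_n|\ge|\Im m_n|\ge c\eta$, so \eqref{ward} gives $1-\|\xi_z\|_2^2\ge c\eta^4$. Also $\sup_{t\in\mR}|1+tm_n|^{-1}\le|m_n|/|\Im m_n|\lesssim1$. Lemmas \ref{lem:basic} and \ref{lem:alg} now give $\|\xi_z\|_4\lesssim1$. Thus $M$, $S$ and their derivatives grow at most polynomially near the real axis, uniformly in $n$. By \eqref{pair} and Lemma \ref{lem:res}, there is an $r$ such that, for $f,g$ supported in a fixed interval,
\begin{align}\label{cont}
\|\cN(f)\|_2+|\cM(f)|\le C\|f\|_{C^r},\qquad|\cV(f,g)|\le C\|f\|_{C^r}\|g\|_{C^r}.
\end{align}

We locate the spectrum through the support of the first correction to the mean. This idea is due to \citet{HT05} and \citet{Sc05}; see also \citet{CGTV24}. Choose $K$ with $\supp\mu_n\subset[-K+1,K-1]$ for all $n$. Let $0\le\chi\le1$ be smooth, equal to one on $[-K,K]$, and supported in $[-K-1,K+1]$. By \eqref{polymean},
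\begin{align*}
\E\sum_i\lambda_i^{2l}\{1-\chi(\lambda_i)\}=\E\cN(x^{2l})-\E\cN(x^{2l}\chi)=\cM(x^{2l}\chi)-\E\cN(x^{2l}\chi)+o(1).
\end{align*}
By \eqref{cont}, the upper limit is at most $Cl^r(K+1)^{2l}$, with $C$ independent of $l$. The summands on the left are nonnegative. Hence, for each fixed $j\ge0$,
\begin{align}\label{tail}
\limsup_n\E\sum_i|\lambda_i|^j1\{|\lambda_i|\ge K+2\}\le\inf_{l>j}Cl^r(K+1)^{2l}(K+2)^{j-2l}=0 .
\end{align}

Let $0\le\chi_1\le1$ be a smooth cutoff equal to one on $[-K-2,K+2]$. For a polynomial $P$, \eqref{tail} gives $\cN(P\chi_1)-\cN(P)\to0$ in $L^1$. Apply Lemma \ref{lem:poly} and the method of moments along subsequences on which the means and covariances converge. This proves (ii) for test functions $f=P\chi_1$, together with
\begin{align}\label{meanconv}
\E\cN(f)-\cM(f)\to0 .
\end{align}
After enlarging $K$, any $f\in C_c^\infty(\mR)$ is a $C^r$ limit of such functions. By \eqref{cont}, both (ii) and \eqref{meanconv} hold for all test functions in $C_c^\infty(\mR)$.

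Finally, take $\chi_2\in C_c^\infty(O_j)$ with $0\le\chi_2\le1$ and $\chi_2=1$ near $I_j$. The function $f_0=\chi_1(1-\chi_2)$ is nonnegative and vanishes near $I_j$. So $\cM(f_0)=0$ for large $n$, and \eqref{meanconv} gives $\E\tr f_0(W^{(j)})\to0$. With \eqref{tail}, this shows that the spectrum lies in $\supp\chi_2$ with probability tending to one. This proves (i). It also allows us to replace $f_j$ by a function in $C_c^\infty(O_j)$ that agrees with it on $\supp\chi_2$, which completes (ii). \qed

\subsection{Proof of Lemma \ref{lem:poly}}
Put $\Psi_l=\sqrt p\,(pT)^{l-1}\varphi=p^{l-1/2}\varphi^{*l}$. These functions are symmetric and centered. By Lemmas \ref{lem:basic} and \ref{lem:alg}, for fixed $l$ and $q$,
\begin{align}\label{Psi}
\|\Psi_l\|_q=O(1),\qquad\|\nabla\Psi_l\|_q=O(n^{-1/2}),\qquad\|T_{\Psi_l}\|=O(n^{-1/2}).
\end{align}
Let $w=w(x)=-m_n(1/x)$. By \eqref{eq:m} and the definition of $\xi$,
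\begin{align}\label{w}
\frac wx=1+\sum_{l\ge2}\kappa_lw^l,\qquad \xi_{1/x}=-\sum_{l\ge1}w^l\Psi_l .
\end{align}

\textbf{Step 1. Factorization over blocks.}
A joint cumulant of $s\ge2$ traces is a sum over $s$-tuples of closed walks in $\{1,\dots,p\}$ without loops. Given a tuple, let $\Gamma$ be the multigraph with one edge of colour $i$ for each step of the $i$th walk. An edge $uv$ of colour $i$ carries the variable $\varphi^{(i)}(\pi_u\pi_v^{-1})$. For a partition $\cP$ of the colours, let $t_\cP(\Gamma)$ be the expected product of the edge variables when different parts of $\cP$ use independent copies of $(\pi_j)$. The tuple contributes
\begin{align}\label{cum}
\sum_\cP(-1)^{|\cP|-1}(|\cP|-1)!\,t_\cP(\Gamma),
\end{align}
and the coefficients in this sum add up to zero. Up to relabelling there are finitely many tuples. One with $v$ vertices has $p^v(1+o(1))$ labellings.

Decompose $\Gamma$ into blocks, its maximal connected subgraphs without a cut vertex. We use two facts.

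(a) \emph{The families of edge variables of different blocks are independent.} Indeed, suppose a block meets the other blocks only at $u$. The permutations $\pi_v\pi_u^{-1}$, for the other vertices $v$ of this block, are i.i.d.\ uniform and independent of $\pi_u$ and of all permutations outside the block. Remove the block and repeat. For trees this fact is used by \citet{DHY25}.

(b) \emph{The edges of one colour in a block, if there are any, form a closed trail.} This holds because a walk can return to a block only through the vertex at which it left.

By (a), \eqref{cum} vanishes if the colours split into two groups that share no block. We may therefore assume that there is no such splitting. In particular $\Gamma$ is connected, and
\begin{align}\label{blocks}
p^{v(\Gamma)}t_\cP(\Gamma)=p\prod_Bp^{v(B)-1}t_\cP(B).
\end{align}
Call $p^{v(B)-1}t_\cP(B)$ the weight of the block $B$. If $B$ is a cycle of length $l\ge2$, then it has a single colour by (b), and its weight is $\kappa_l$.

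\textbf{Step 2. Blocks that are not cycles.}
All degrees in such a block are even. By (b), the two edges at a vertex of degree two have the same colour. Integrating out these vertices replaces each path of length $l$ through them by one edge carrying $\varphi^{*l}$. What remains is a loopless multigraph of minimum degree at least four, which we call the core. If the core has $v_0$ vertices and $e_0\ge2v_0$ edges, the weight of $B$ is
\begin{align*}
p^{v_0-1-e_0/2}\ \E\prod_{e}\Psi_e ,
\end{align*}
where $\Psi_e$ is the appropriate $\Psi_l$ evaluated on the edge $e$. By H\"older's inequality the weight is $O(p^{-1})$, and it is $O(p^{-3/2})$ unless the core is $4$-regular.

Suppose that the core is $4$-regular and that some $u,v$ are joined by exactly one edge $e$. Condition on the permutations at the other vertices. The product is then $\Psi_e$ times a function of $\pi_u$ times a function of $\pi_v$. By the last bound in \eqref{Psi} and H\"older's inequality, its expectation is $O(n^{-1/2})$. So the weight is again $O(p^{-3/2})$.

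Only two kinds of core remain: two vertices joined by four edges, and a cycle of $r\ge3$ links, each consisting of two parallel edges. In the second case let $g_j=\Psi_e\Psi_{e'}$ be the function on the $j$th link, and put $g_j^\circ=g_j-\E g_j$. Then $\|g_j^\circ\|_2=O(1)$ and $\|T_{g_j^\circ}\|=O(n^{-1/2})$. If $e$ and $e'$ use the same copy of the permutations, the latter bound follows from Lemma \ref{lem:basic}(ii), because $\|\nabla g_j\|_1=O(n^{-1/2})$. Otherwise the operator is a tensor product of two operators bounded in \eqref{Psi}. The Hilbert--Schmidt norm of $T_g$ is $\|g\|_2$. Since $r\ge3$, we obtain
\begin{align}\label{links}
\E\prod_e\Psi_e=\prod_{j=1}^r\E g_j+\tr\big(T_{g_1^\circ}\cdots T_{g_r^\circ}\big)=\prod_{j=1}^r\E g_j+O(n^{-1/2}).
\end{align}

\textbf{Step 3. Cumulants of order at least two.}
Some block has more than one colour and so is not a cycle. By \eqref{blocks}, we need only consider graphs in which exactly one block $B$ is not a cycle. This block contains all $s$ colours, and its core is of one of the two kinds above.

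For a fourfold edge, (b) forces $s=2$, with two core edges of each colour. For a doubled cycle, (b) shows that the number of edges of a given colour has the same parity on every link. If every link has a single colour, the main term of \eqref{links} does not depend on $\cP$ and cancels in \eqref{cum}. Otherwise some colour uses one edge of every link. The remaining edges form a cycle, so again $s=2$. Thus cumulants of order $s\ge3$ tend to zero.

For $s=2$, the surviving pairs of walks are as follows. The block $B$ is the union of two oriented cycles, one of each colour. They have $r\ge2$ common vertices, which they visit in the same or in opposite cyclic order. At each vertex of its cycle, a walk makes a possibly empty closed excursion all of whose blocks are cycles. The excursions have no further vertices in common. Such cactus graphs are familiar from nonlinear random matrix models \citep{BP21}.

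Weight an excursion by $x^{\text{length}}$ times the product of the weights of its cycles. Decomposing along the cycle that contains the first step shows that the generating series $Y$ of excursions satisfies $Y=1+\sum_l\kappa_l(xY)^l$. Hence $xY=w$ by \eqref{w}. In the series $L$, the reciprocal of the length of a walk cancels the number of choices of its starting step. These choices give distinct walks, since no directed edge occurs twice in a cactus walk. So, after summing over excursions, an oriented cycle of length $l$ has weight $w^l$ in $-L$.

Now sum over the lengths of the paths between common vertices, using \eqref{w}. For $r\ge3$ there are asymptotically $p^r/r$ cyclically ordered choices of the common vertices, and two relative orientations. By \eqref{links}, each link gives $\gamma_2/p$ when the two colours use the same copy, and the main term is zero when they use independent copies. For $r=2$ there are asymptotically $p^2/2$ pairs $\{u,v\}$, and each colour has one path from $u$ to $v$ and one back. Up to $o(1)$, the covariance in \eqref{polycov} is therefore
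\begin{align*}
\frac12\cov\big(\xi_{1/x_1}^2,(\xi'_{1/x_2})^2\big)+2\sum_{r\ge3}\frac{\gamma_2^r}{r}=S(1/x_1,1/x_2).
\end{align*}

\textbf{Step 4. The mean.}
Each coefficient of the cumulant expansion of $\log\E e^{L(x)}$ involves finitely many cumulants. So Step 3 gives, coefficientwise,
\begin{align}\label{logE}
\log\E\det(I-xW)=\E L(x)+\tfrac12S(1/x,1/x)+o(1).
\end{align}
We compute the left side directly. Related expansions occur in finite free probability \citep{AGP23}. Expand the determinant over collections of disjoint cycles. Disjoint cycles are independent, and one of length $l\ge2$ has expected contribution $-x^l\tr T^l$. Put $\Phi(w)=\sum_{l\ge2}\kappa_lw^l/l$. The exponential formula gives
\begin{align*}
\E\det(I-xW)=\sum_{j=0}^p\frac{p!}{(p-j)!}\Big(\frac xp\Big)^j[w^j]e^{-p\Phi(w)}
=\frac{p!}{p^p}\oint e^{p\psi(\zeta)}\frac{d\zeta}{2\pi i\zeta},
\end{align*}
where $\psi(\zeta)=\zeta-\Phi(x\zeta)-\log\zeta$ and $x$ lies in a small complex disc independent of $n$.

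By \eqref{w}, $\zeta_0=w/x=1+O(|x|^2)$ is a critical point of $\psi$. By \eqref{g2},
\begin{align*}
\zeta_0^2\psi''(\zeta_0)=1-w^2\Phi''(w)=1-\gamma_2(1/x,1/x).
\end{align*}
For $|\theta|\le\pi$ we have $\psi(\zeta_0e^{i\theta})-\psi(\zeta_0)=e^{i\theta}-1-i\theta+O(|x|^2\theta^2)$, whose real part is at most $-c\theta^2$. Laplace's method on this circle and Stirling's formula give, uniformly in the disc,
\begin{align*}
\E\det(I-xW)=e^{p\{\psi(\zeta_0)-1\}}\{1-\gamma_2(1/x,1/x)\}^{-1/2}(1+o(1)).
\end{align*}
The functions $\psi(\zeta_0)-1$ and $\int\log(1-x\lambda)\,d\mu_n$ coincide, since both vanish at $x=0$ and have derivative $(1-\zeta_0)/x$. By Cauchy's estimates, the uniform error gives an $o(1)$ error in each coefficient of the logarithm. Since $M(z)=-\frac12\log\{1-\gamma_2(z,z)\}-\frac12S(z,z)$, equation \eqref{logE} yields \eqref{polymean}. \qed

\subsection{Proof of Lemma \ref{lem:res}}
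We may take $z\in\mC^+$. Let $G=(W-z)^{-1}$. Let $H$ be the resolvent of $W$ with its first row and column removed, padded with zeros. Call a complex function $g$ on $\Sn$ admissible if it is symmetric and centered and $n\|\nabla g\|_6\lesssim1$. Put $\bg=W_ge_1$, $\bw=We_1$ and $Q_g=\bw^\top H\bg$. We write $|\cdot|$ for the Euclidean norm.

\textbf{Step 1. The variance.}
The vector $He_j$ is independent of $\pi_1$ and has norm at most $1/\eta$. Apply Lemma \ref{lem:24} to real and imaginary parts, and use also $|H\bg|\le|\bg|/\eta$. For admissible $g$ this gives
\begin{align}\label{Hg}
\|(H\bg)_j\|_4\lesssim n^{-1/2},\qquad\|(H\bg)_j\|_6\lesssim1 .
\end{align}
Let $Q_g^{(j)}$ be defined like $Q_g$, but with feature $j\ge2$ deleted. Schur's formula gives
\begin{align*}
Q_g-Q_g^{(j)}=\frac{(H\bw)_j(H\bg)_j}{H_{jj}},\qquad\frac1{|H_{jj}|}\le|z|+\frac N\eta,\qquad N=\max_j\sum_iW_{ij}^2 .
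\end{align*}
The off-diagonal entries in one row of $W$ are i.i.d., with $L^q$ norms $O(n^{-1/2})$ for all $q$. By Rosenthal's inequality and a union bound, there is a constant $C_0$ such that $P(N>C_0)$ decays faster than any power of $n$. Hence $\|N1\{N>C_0\}\|_6=O(1/n)$. Use the $L^4$ bounds in \eqref{Hg} on $\{N\le C_0\}$ and the $L^6$ bounds on its complement. We get $\|Q_g-Q_g^{(j)}\|_2\lesssim1/n$.

Multiplying all $\pi_j$ on the right by one permutation does not change $Q_g$. So the conditional law of $Q_g$ given $\pi_1$ does not depend on $\pi_1$. The Efron--Stein inequality in $\pi_2,\dots,\pi_p$ therefore gives
\begin{align}\label{varQ}
\|Q_g-\E Q_g\|_2\lesssim n^{-1/2}.
\end{align}
By Cauchy's formula the same bound holds for $\partial_zQ_\varphi$. It also holds for $G_{11}=-(z+Q_\varphi)^{-1}$, because $\Im Q_\varphi\ge0$. Since $|G_{11}|\lesssim1$ and $|\E\partial_zQ_\varphi|\lesssim1$, it then holds for
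\begin{align*}
\tr G-\tr H=G_{11}(1+\partial_zQ_\varphi).
\end{align*}
As $\tr H$ does not depend on $\pi_1$, the Efron--Stein inequality and exchangeability give $\|\tr G-\E\tr G\|_2\lesssim1$.

\textbf{Step 2. An equation for the mean.}
Put $\hat m=\E G_{11}=p^{-1}\E\tr G$. Jensen's inequality gives $\Im\hat m\ge\eta/(\E|\bw|^2+|z|^2)\ge c\eta$. By Lemma \ref{lem:alg}, the functions
\begin{align*}
g=(1+\hat mpT)^{-1}\varphi,\qquad g'=pTg
\end{align*}
are admissible. They satisfy $g+\hat mg'=\varphi$. Define the linear functional $\Lambda(u)=\E(GW_u)_{11}$. In this step, $O(1/n)$ is understood in the sense of $\lesssim$.

We have $(GW_g)_{11}=-G_{11}Q_g$. By \eqref{varQ} and the corresponding bound for $G_{11}$,
\begin{align}\label{La}
\Lambda(g)=-\hat m\,\E Q_g+O(1/n).
\end{align}
Integrating over $\pi_1$ and using $\varphi*g=g'/p$, we find
\begin{align*}
\E Q_g=(p-1)\E(\varphi g)\,\E H_{22}+\frac{p-1}p\,\E(HW_{g'})_{22}.
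\end{align*}
The identity $G_{2j}-H_{2j}=-(H\bw)_2G_{1j}$ holds for all $j$. It gives
\begin{align*}
G_{22}-H_{22}=-(H\bw)_2G_{12},\qquad(GW_{g'})_{22}-(HW_{g'})_{22}=-(H\bw)_2(GW_{g'})_{12}.
\end{align*}
By exchangeability, $\E|(GW_{g'})_{12}|^2\le\E|GW_{g'}e_2|^2/(p-1)\lesssim1/n$, and likewise $\E|G_{12}|^2\lesssim1/n$. With \eqref{Hg}, this shows that
\begin{align*}
\E Q_g=\hat m\,p\,\E(\varphi g)+\Lambda(g')+O(1/n).
\end{align*}
Insert this in \eqref{La}, and use $\Lambda(g)+\hat m\Lambda(g')=\Lambda(\varphi)=1+z\hat m$. We obtain
\begin{align*}
1+z\hat m+\hat m^2\int\frac{d\nu_n(t)}{1+t\hat m}=O(1/n).
\end{align*}

\textbf{Step 3. Stability of the equation.}
We argue as \citet{HT05}. Dividing by $\hat m$ shows that $\hat m$ solves \eqref{eq:m} at a point $z+\varepsilon$ with $|\varepsilon|\lesssim1/n$. If $|\varepsilon|<\eta/2$, then $\hat m=m_n(z+\varepsilon)$ by Lemma \ref{lem:m}(ii), so $|\hat m-m_n(z)|\le4|\varepsilon|/\eta^2$. Otherwise the same bound follows from $|\hat m-m_n(z)|\le2/\eta$. Thus $p|\hat m-m_n(z)|\lesssim1$. \qed

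\subsection{Proofs of Theorems \ref{thm:lin}, \ref{thm:U} and \ref{thm:log}}
By \eqref{pair}, Cauchy's formula and dominated convergence, $\cM$ and $\cV$ converge as soon as $\gamma_2$ and $\gamma_4$ converge at nonreal arguments.

\begin{proof}[Proof of Theorem \ref{thm:lin}]
(i) The free cumulants converge, so $m_n$ and $\gamma_2$ converge. Fix nonreal $z_1,z_2$. The operator $T$ commutes with the projection onto linear functions, so $\|\xi_{z_j}-(\xi_{z_j})_\lin\|_2\to0$. Consider a real linear combination of the real and imaginary parts of the $(\xi_{z_j})_\lin$. By Lemmas \ref{lem:basic}(iii) and \ref{lem:alg}, it has the form $\ell_B$ with $n^{-1}\sum|B_{ab}|^3=O(n^{-1/2})$.

By \citet{Bo84}, the Kolmogorov distance of $\ell_B/\|\ell_B\|_2$ from $N(0,1)$ is at most $Cn^{-1}\sum|B_{ab}|^3/\|\ell_B\|_2^3$. So every subsequential limit of $(\xi_{z_1},\xi_{z_2})$ is Gaussian, possibly degenerate. All moments are bounded, and hence $\gamma_4\to0$.

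(ii) The increment $\nabla\ell_A$ is a signed sum of four uniformly chosen entries of $A$, which gives stability. The formula $\E\ell_A\ell_B=\tr(AB^\top)/(n-1)$ implies $\ell_A*\ell_B=\ell_{BA}/(n-1)$. Thus $\int t^ld\nu_n=(y_n^*)^{l+1}\tr A^{l+2}$ for all $l\ge0$.

(iii) Take $A_{ab}=J_aJ_b/n$. Its only nonzero eigenvalue is $1$, so $\nu_n=y_n^*\delta_{y_n^*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:U}]
Condition on the first observation having ranks $(a,b)$. The terms of $U$ that omit this observation have conditional mean zero. The others form a fraction $d/n$ of all terms. Comparing sampling with and without replacement, each has conditional mean $h_1(a/n,b/n)+O(1/n)$, uniformly in $a,b$. Here $h_1$ is a polynomial, because $h$ depends only on ranks. By Lemma \ref{lem:basic}(iii), $U_\lin=\ell_A$ with
\begin{align}\label{AU}
A_{ab}=\frac dn\,h_1(a/n,b/n)+O(n^{-2}).
\end{align}

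(i) A transposition changes at most a fraction $2d/n$ of the terms, and $h$ is bounded. So $U$ is stable. By \eqref{AU}, $\tr A^l\to\sum_j\alpha_j^l$ for $l\ge2$. In particular $n\|U_\lin\|_2^2\to d^2\E h_1^2$. This is also the limit of $n\|U\|_2^2$ \citep{H48}, so $n\|U-U_\lin\|_2^2\to0$. The part of $\nu_n$ coming from $U-U_\lin$ therefore has mass $o(1)$, and Theorem \ref{thm:lin}(ii) identifies the rest.

(ii) The increment $\nabla U$ has the law of the change in $U$ when the second coordinates of observations $1$ and $2$ are exchanged. This exchange preserves the law of the sample. In the decomposition
\begin{align*}
U=\sum_{j=2}^d\binom dj\binom nj^{-1}\sum_{i_1<\dots<i_j}h_j(X_{i_1},\dots,X_{i_j}),
\end{align*}
it affects only the terms containing index $1$ or $2$. Condition on these two observations and apply Burkholder's inequality at most $j-1$ times. The sum of the affected canonical terms of order $j$ then has $L^q$ norm $O(n^{(j-1)/2})$. Thus $\|\nabla U\|_q=O(n^{-3/2})$, and $\varphi$ is stable.

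By \eqref{AU}, $\|\sqrt nA\|_F\to0$. Apply Lemma \ref{lem:conv} to $g=\varphi-\varphi_\lin$. We obtain
\begin{align*}
\int t^2d\nu_n=(y_n^*)^3\tr(\sqrt nA)^4+p^3\|g*g\|_2^2\to0 .
\end{align*}
For $n\ge d+2$ we have $\E(U\sgn)=0$, since each term of $U$ is unaffected by exchanging the second coordinates of two observations outside it. So every nonzero eigenvalue $t$ of $pT$ has multiplicity at least $n-1$; see the proof of Lemma \ref{lem:basic}(ii). Hence $(n-1)t^4/p\le\int t^2d\nu_n$, and $\|pT\|\to0$.

By \citet[Section 5.5.2]{Se80}, $\sqrt p\,\varphi\tod\sqrt y\sum_j\beta_j(N_j^2-1)$, with independent standard normal $N_j$. All moments are bounded. So the variance tends to $\varsigma^2$ and the fourth cumulant tends to $48y^2\sum\beta_j^4$. Thus $\nu_n\to\varsigma^2\delta_0$, and Lemma \ref{lem:m}(i) gives the claim on the support. Finally, $\xi_z-m(z)\sqrt p\,\varphi$ tends to zero in $L^2$ and is bounded in $L^8$. It therefore tends to zero in $L^4$, which gives the limits of $\gamma_2$ and $\gamma_4$.
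\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $f=\log(\cdot-z)$ with $z$ to the left of the support. The limiting $M$ and $S$ vanish at infinity. Integration by parts and Cauchy's formula show that the limiting mean is $M(z)$ and the limiting variance is $S(z,z)$.

In (i), $z=-1$ and $m(-1)=1/(1-y)$, so $\gamma_2=y$. The centering follows from $\int\log x\,dF_y=(1-1/y)\log(1-y)-1$. In (ii), the $\beta$'s are proportional to $(ij)^{-2}$, $i,j\ge1$ \citep[Examples 2.1--2.3]{DHS20}. Hence $\gamma_2=\theta$ and $\gamma_4=12\{\zeta(8)/\zeta(4)^2\}^2\theta^2=432\theta^2/49$.
\end{proof}

\appendix
\section{Auxiliary lemmas}
We take $n$ large. Let $R_\sigma g(\pi)=g(\pi\sigma)$ be the right regular representation, and put $D_\tau=I-R_\tau$. Every $T_g$ commutes with $R$. The linear functions form the isotypic component indexed by the partition $(n-1,1)$.

\begin{lem}\label{lem:basic}
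Let $\E g=0$ and $q\ge2$.

(i) $\|g\|_q\le C_q\sqrt n\,\|\nabla g\|_q$.

(ii) $\|T_g\|\le\|g\|_2/\sqrt{n-1}+\|\nabla g\|_1$.

(iii) $g_\lin=\ell_A$ with $A_{ab}=(1-1/n)\E[g\mid\sigma(a)=b]$. Moreover $n^{-2}\sum_{a,b}|A_{ab}|^q\le\|\nabla g\|_q^q$, and hence $\|\nabla g_\lin\|_q\le4\|\nabla g\|_q$. If $g$ is symmetric, so is $A$.
\end{lem}
\begin{proof}
(i) Choose an independent uniform ordering $a_1,\dots,a_n$ of the indices. Let $\mathcal F_j$ be generated by this ordering and by $\sigma(a_1),\dots,\sigma(a_j)$. Let $\tau_j$ exchange $a_j$ with a uniform element of $\{a_j,\dots,a_n\}$. Then $\E[g(\sigma\tau_j)\mid\mathcal F_j]=\E[g\mid\mathcal F_{j-1}]$. So each martingale difference has $L^q$ norm at most $\|\nabla g\|_q$, and Burkholder's inequality applies.

(ii) This is the multiplicity argument used by \citet{G08}. The eigenspaces of $T_g^*T_g$ are representations of $\Sn$. For $n\ge5$, every irreducible representation other than the trivial and sign representations has dimension at least $n-1$. Since $\tr T_g^*T_g=\|g\|_2^2$, the corresponding singular values are at most $\|g\|_2/\sqrt{n-1}$. The remaining two are $|\E g|=0$ and $|\E(g\sgn)|=\frac12|\E(\nabla g\cdot\sgn\sigma)|$.

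(iii) The formula follows from $\E[\ell_A\mid\sigma(a)=b]=nA_{ab}/(n-1)$. Let $c$ be uniform on $\{1,\dots,n\}$. Given $\sigma(a)=b$, the permutation $\sigma\cdot(a\,c)$ is uniform. So $\E[g\mid\sigma(a)=b]=\E[g(\sigma)-g(\sigma\cdot(a\,c))\mid\sigma(a)=b]$. Apply Jensen's inequality and average over $a,b$.
\end{proof}

\begin{lem}\label{lem:alg}
Let $\varphi$ be stable, and let $u(t)=u(0)+tv(t)$ be complex valued. Then $g=u(pT)\varphi$ is symmetric and centered, and for $q\ge2$,
\begin{align*}
n\|\nabla g\|_q\le C_q\big(|u(0)|+\sup|v|\big),
\end{align*}
where the supremum is over the spectrum of $pT$.
\end{lem}
\begin{proof}
The function $g$ is a linear combination of convolution powers of $\varphi$, so it is symmetric and centered. Write $g=u(0)\varphi+p\,\varphi*h$ with $h=v(pT)\varphi$. Since $T$ commutes with $R$, we have $\|D_\tau h\|_2\le\sup|v|\,\|D_\tau\varphi\|_2$. By the symmetry of $\varphi$, $(\varphi*h)(\sigma)=\E_\pi[\varphi(\pi)R_\sigma h(\pi)]$.

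Put $\tau'=\sigma\tau\sigma^{-1}$. From $D_\tau^2=2D_\tau$ we get $R_\sigma D_\tau=\frac12D_{\tau'}R_\sigma D_\tau$. Therefore
\begin{align*}
|\nabla(\varphi*h)|\le\tfrac12\|D_{\tau'}\varphi\|_2\,\|D_\tau h\|_2 .
\end{align*}
The transpositions $\tau$ and $\tau'$ are independent and uniform, and $\E_\tau\|D_\tau\varphi\|_2^q\le\|\nabla\varphi\|_q^q$. So $\|\nabla(\varphi*h)\|_q\le\sup|v|\,\|\nabla\varphi\|_q^2$, which proves the bound.
\end{proof}

The next lemma is in the spirit of the hypercontractive inequalities of \citet{FKLM24}. We prove it directly, because we assume only an averaged bound on the increments.

\begin{lem}\label{lem:conv}
Let $h$ be real, symmetric and centered, with $h_\lin=0$ and $n\|\nabla h\|_4\le1$. Then $\|h*h\|_4\le Cn^{-2}$.
\end{lem}
\begin{proof}
We have $\|h\|_2^2\le C/n$ and $(h*h)(\sigma)=\langle h,R_\sigma h\rangle_{L^2}$. Group the isotypic components of $h$ according to the partition $\lambda$ of $n$, as $h=h_2+h_3+h_-+h_+$. Here $h_d$ collects those with first row of length $n-d$, $h_-$ those with first column of length at least $n-3$, and $h_+$ all others. The projections commute with $R$. So it suffices to bound $\langle h_\bullet,R_\sigma h_\bullet\rangle$ for each part, and each part satisfies $\|D_\tau h_\bullet\|_2\le\|D_\tau h\|_2$.

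\emph{The part $h_+$.} Its irreducible representations have dimension at least $cn^4$ \citep{Ra77}. As in Lemma \ref{lem:basic}(ii), $\|T_{h_+}\|\le Cn^{-2}\|h\|_2$. So $\langle h_+,R_\sigma h_+\rangle$ has $L^2$ norm $O(n^{-3})$ and supremum $O(n^{-1})$. Its fourth moment is $O(n^{-8})$.

\emph{The part $h_-$.} By Frobenius' formula, $\E_\tau R_\tau$ acts on the component $\lambda$ as the scalar $\binom n2^{-1}\sum_i\{\binom{\lambda_i}2-\binom{\lambda_i'}2\}$, where $\lambda'$ is the conjugate partition. This scalar is negative on the components of $h_-$. Hence $2\|h_-\|_2^2\le\E_\tau\|D_\tau h_-\|_2^2\le n^{-2}$, which bounds $\langle h_-,R_\sigma h_-\rangle$ uniformly.

\emph{The parts $h_d$, $d=2,3$.} By Young's rule, an irreducible representation with first row $n-d$ occurs in the functions on $d$-tuples of distinct indices, but not in those on $(d-1)$-tuples. It is therefore annihilated by summation over any one coordinate. So an equivariant isometry sends $h_d$ to a function $F$ on $\{1,\dots,n\}^d$, with values in a Euclidean space, that has two properties. It vanishes when two coordinates agree, and its sum over any one coordinate is zero. We use counting measure, so $\|F\|^2=\sum_{\mathbf i}|F(\mathbf i)|^2\le C/n$.

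Put $r_a=\sum_{\mathbf i\ni a}|F(\mathbf i)|^2$. For a tuple $\mathbf i$ of distinct indices containing $a$, the two properties give
\begin{align*}
\sum_{b\notin\mathbf i}\{F(\mathbf i)-F((a\,b)\mathbf i)\}=(n-d+1)F(\mathbf i).
\end{align*}
By the Cauchy--Schwarz inequality, $(n-d)r_a\le\sum_{b\ne a}\|D_{(a\,b)}h\|_2^2$. Hence $\sum_ar_a^2\le Cn\|\nabla h\|_4^4\le Cn^{-3}$. Together with $\sum_ar_a\le C/n$, this yields
\begin{align}\label{ra}
\sum_ar_a^{s/2}\le Cn^{1-s},\qquad s=2,3,4 .
\end{align}

Now $\E\langle F,\sigma F\rangle^4$ is the squared norm of the projection of $F^{\otimes4}$ onto the invariant functions on $\{1,\dots,n\}^{4d}$. The orbits of $\Sn$ on this set are indexed by the set partitions $P$ of the $4d$ coordinates, and the orbit of $P$ has size at least $cn^{|P|}$. Let $\Sigma_P$ be the sum of $F^{\otimes4}$ over all tuples that are constant on the classes of $P$. By M\"obius inversion, the sum over the orbit of $P$ is a fixed linear combination of the $\Sigma_{P'}$ with $P'$ equal to or coarser than $P$. Consequently
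\begin{align}\label{orb}
\E\langle F,\sigma F\rangle^4\le C\sum_Pn^{-|P|}|\Sigma_P|^2 .
\end{align}
We have $\Sigma_P=0$ if a class is a singleton or contains two coordinates of the same factor. Otherwise the largest class has size $s\in\{2,3,4\}$, and $|P|\ge\lceil8/s\rceil=6-s$. Fix the index $a$ on such a class. Every other index occurs in at least two factors. Applying the Cauchy--Schwarz inequality to these indices one at a time, and then \eqref{ra}, we get
\begin{align*}
|\Sigma_P|\le\sum_ar_a^{s/2}\|F\|^{4-s}\le Cn^{-1-s/2}.
\end{align*}
Each term of \eqref{orb} is thus at most $Cn^{-(6-s)}n^{-2-s}=Cn^{-8}$.
\end{proof}

\begin{lem}\label{lem:24}
Let $g$ be real, symmetric and centered, with $n\|\nabla g\|_4\le1$. Let $\sigma,\pi_1,\dots,\pi_p$ be independent and uniform, with $p=O(n)$. Then
\begin{align*}
\E\sup_{v\in\mR^p,\ |v|\le1}\E_\sigma\Big(\sum_{j=1}^pv_j\,g(\sigma\pi_j^{-1})\Big)^4\le Cn^{-2}.
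\end{align*}
\end{lem}
\begin{proof}
By Lemma \ref{lem:basic}(iii), we may treat $h=g-g_\lin$ and $g_\lin=\ell_A$ separately.

\emph{The nonlinear part.} Put $x_j=v_jh(\sigma\pi_j^{-1})$ and $s_r=\sum_jx_j^r$. Let $\sum^*$ denote summation over distinct indices. Newton's identity reads
\begin{align*}
\sum\nolimits^*x_ix_jx_kx_l=s_1^4-6s_1^2s_2+3s_2^2+8s_1s_3-6s_4 .
\end{align*}
Since $|s_3|\le s_2^{3/2}$ and $s_4\le s_2^2$, it implies $s_1^4\le2\sum^*x_ix_jx_kx_l+Cs_2^2$. Also $\E_\sigma s_2^2\le\|h\|_4^4\le Cn^{-2}$.

For distinct indices put $\Theta_{ijkl}=\E_\sigma\prod_{u\in\{i,j,k,l\}}h(\sigma\pi_u^{-1})$. Uniformly in $|v|\le1$, we have $\E_\sigma\sum^*x_ix_jx_kx_l\le(\sum^*\Theta_{ijkl}^2)^{1/2}$. Introduce an independent copy $\sigma'$ of $\sigma$ and integrate over the $\pi_u$ first. This gives
\begin{align*}
\E\Theta_{ijkl}^2=\E\,(h*h)(\sigma\sigma'^{-1})^4=\|h*h\|_4^4 .
\end{align*}
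By Lemma \ref{lem:conv}, $\E(\sum^*\Theta_{ijkl}^2)^{1/2}\le Cp^2n^{-4}\le Cn^{-2}$.

\emph{The linear part.} We compare with sampling with replacement, in the spirit of \citet{H63}. Let $\omega$ be a uniform map of $\{1,\dots,n\}$ into itself. For each value $b$ of $\omega$, choose a uniform preimage $a$ and set $\rho(a)=b$. Complete $\rho$ uniformly to a permutation. By symmetry $\rho$ is uniform. Given $\rho$, the value $\omega(a)$ equals $\rho(a)$ with probability $1-(1-1/n)^n$, and is otherwise uniform on the other values. So there is a $\vartheta=\vartheta_n\ge1/2$ such that
\begin{align}\label{couple}
\E[u_{\omega(a)}\mid\rho]=\vartheta\,u_{\rho(a)}\qquad\text{whenever }\sum_bu_b=0 .
\end{align}

Let $Z_b$ be the $n\times p$ matrix with $(a,j)$ entry $A_{\pi_j(a),b}$. Its columns sum to zero, and
\begin{align*}
\sum_jv_j\ell_A(\sigma\pi_j^{-1})=\sum_b(Z_bv)_{\sigma^{-1}(b)} .
\end{align*}
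By \eqref{couple} and Jensen's inequality, we may replace $\sigma^{-1}$ by $\omega$ at the cost of a factor $\vartheta^{-4}$ in the fourth moment. The summands are then independent and centered. So the fourth moment is at most
\begin{align}\label{linpart}
C\Big(\frac1n\sum_b|Z_bv|^2\Big)^2+\frac Cn\sum_b|Z_bv|^4\le\frac Cn\sum_b\|Z_b\|^4 .
\end{align}
Applying \eqref{couple} to each $\pi_j$ gives $\E\|Z_b\|^4\le C\,\E\|Y\|^4$, where $Y$ has i.i.d.\ centered entries drawn uniformly from the $b$th column of $A$. By \citet{Sg00}, for such a matrix $\E\|Y\|^4$ is at most a universal constant times the expected fourth power of the largest Euclidean norm of a row or column. For the rows,
\begin{align*}
\E\max_a\Big(\sum_jY_{aj}^2\Big)^2\le2(p\,\E Y_{11}^2)^2+2n\var\Big(\sum_jY_{1j}^2\Big)\le Cn^2\,\E Y_{11}^4,
\end{align*}
and the columns are treated in the same way. Thus $\E\|Z_b\|^4\le Cn\sum_aA_{ab}^4$. The expectation of the right side of \eqref{linpart} is at most $C\sum_{a,b}A_{ab}^4$, which is $O(n^{-2})$ by Lemma \ref{lem:basic}(iii).
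\end{proof}

\end{document}
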